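# ON ACCELERATING RELAXATION METHODS BY MODIFIED GRADIENTS WITH A FEW STORED DIRECTIONS

Claude

*Autonomous unpublished manuscript*

Camerini, Fratta and Maffioli proved that a modified gradient direction is never worse than the gradient. For problems with a known attainable target value, we give a policy which keeps this guarantee and stores $3r$ directions. It replaces the largest gradient norm, in the classical iteration bound, by the largest distance of a gradient from the best $r$-dimensional subspace. The price is a factor depending only on $r$ and, polynomially, on an upper bound for the logarithm of the inverse relative accuracy, which must be supplied.

## 1. Introduction

Let $c_k\in\mathbf R$ and $\mu_k\in\mathbf R^n$ $(k=1,\dots,K)$, and consider the problem

P. 1
$$\max_\pi w(\pi),\qquad w(\pi)=\min_k\{c_k+\pi\cdot\mu_k\}.$$

We assume throughout that a target $\bar w$ is given for which $P=\{\pi: w(\pi)\ge\bar w\}$ is not empty. Put $f=\bar w-w$. We study the schemes
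$$\pi^{m+1}=\pi^m+t_ms^m, \tag{1}$$
which evaluate, at each iteration, the gap $f_m=f(\pi^m)$ and the gradient $\mu^m$ of one piece active at $\pi^m$. They stop if $f_m\le0$. Let $L=\max_k\|\mu_k\|$ and $D=\operatorname{dist}(\pi^0,P)$.

The relaxation method [1, 12, 14] takes $s^m=\mu^m$ and $t_m=f_m/\|\mu^m\|^2$. It reaches a gap below $\varepsilon$ after at most
$$(LD/\varepsilon)^2 \tag{2}$$
iterations. Camerini, Fratta and Maffioli [6] take instead
$$s^m=\mu^m+\beta_ms^{m-1},\qquad \beta_m=\gamma_m\frac{\max\{0,-s^{m-1}\cdot\mu^m\}}{\|s^{m-1}\|^2},\qquad 0\le\gamma_m\le2, \tag{3}$$
with $0<t_m\le f_m/\|s^m\|^2$. Their main theorem states that
$$\frac{(\bar\pi-\pi^m)\cdot s^m}{\|s^m\|}\ \ge\ \frac{(\bar\pi-\pi^m)\cdot\mu^m}{\|\mu^m\|}\qquad\text{for all }\bar\pi\in P. \tag{4}$$
They also prove that $\|\bar\pi-\pi^m\|$ decreases. Neither statement guarantees any gain over (2).

Brännlund [5] allowed combinations of all preceding gradients, and showed that a direction of type (3) is, in a one-step sense, the best combination of $\mu^m$ and $s^{m-1}$. General convergence conditions are given in [2]. Methods which project onto several stored linearizations are studied in [7, 8, 9]. They are often much faster in experiments, but the bounds proved there are of the same order as for the plain method. If all linearizations are kept, the known bound on the length of successive projections onto nested convex sets [3, 11] gives $C_nLD/\varepsilon$ iterations, with $C_n$ depending on $n$. Cutting plane methods [4, 13] achieve a polylogarithmic dependence on $1/\varepsilon$. Their bounds grow with $n$, and they guarantee neither (4) nor a decreasing distance.

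Our purpose is to turn (4) into a quantitative gain. For an integer $r\ge1$, let
$$L_r=\min_{\dim S\le r}\ \max_k\operatorname{dist}(\mu_k,S), \tag{5}$$
where $S$ ranges over linear subspaces. Such widths are used as restricted Lipschitz constants in [10]. One has $L_r\le L$ and $L_n=0$, and $L_r$ is small when $w$ is steep in only $r$ directions.

Given $r$ and a number $\Lambda\ge\max\{1,\ln(LD/\varepsilon)\}$, our policy satisfies both conclusions of [6] at every iteration and replaces (2) by
$$C_r\,\Lambda^{9r+1}\big[1+(L_rD/\varepsilon)^2\big], \tag{6}$$
where $C_r$ depends only on $r$. It uses $O(rn)$ arithmetic operations per iteration, besides the evaluation of $w$, and needs no knowledge of $S$ or $L_r$. We know of no earlier bound of this kind for a method satisfying (4).

Section 2 describes the policy and states its properties. Section 3 shows that the standard policy based on (3) does not attain (6), and that the term $(L_rD/\varepsilon)^2$ cannot be avoided.

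## 2. Properties of modified gradient directions with memory

A *cut* is a combination
$$\psi(\pi)=\sum_k a_k(\bar w-c_k-\pi\cdot\mu_k),\qquad a_k\ge0.$$
Its *weight* is $|\psi|=\sum a_k$ and its *direction* is $g(\psi)=\sum a_k\mu_k$. Only the affine function and the weight need be stored. The piece found at $\pi^m$ gives a cut $\lambda_m$ of weight 1, with $g(\lambda_m)=\mu^m$ and $\lambda_m(\pi^m)=f_m$. The next lemma is immediate from the definition of $w$.

**Lemma 1.** *For every cut $\psi$ and all $\pi,\pi'$,*
$$\psi(\pi)-(\pi'-\pi)\cdot g(\psi)=\psi(\pi')\le|\psi|\,f(\pi').$$
*In particular, $(\bar\pi-\pi)\cdot g(\psi)\ge\psi(\pi)$ for $\bar\pi\in P$.*

Fix an integer $r\ge1$ and a number $\Lambda\ge1$, and put
$$\kappa=16r^2,\qquad\theta_j=(16\kappa)^{-j},\qquad\theta=\theta_{2r+1},\qquad\alpha=\frac{\theta^2}{40\Lambda},\qquad\zeta=\Big(\frac\alpha\kappa\Big)^2. \tag{7}$$

The policy keeps a stack of *levels* $j=1,2,\dots$, initially empty. Level $j$ is either *short* or *long*. It holds numbers $F_j,W_j,V_j$, a cut $\Phi_j$ with direction $d_j=g(\Phi_j)$, and a list of cuts. Iteration $m$ is as follows.

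*Step 1.* If $f_m<(1-\theta_j)F_j$ for some level $j$, remove the first such level and all later ones.

*Step 2.* If the stack is empty or its last level is long, open a new short level with $F=f_m$, $W=V=0$, $\Phi=0$ and an empty list. Let $e$ now be the last level. Let $\omega$ be the largest value of $|\mu^m\cdot g(\chi)|$ over the cuts $\chi$ in its list, with $\omega=0$ if the list is empty.

- If $\omega\le4\theta_ef_m$, put $\beta_m=0$ and $\psi_m=\lambda_m$.
- Otherwise choose $\chi$ in the list, and a sign, such that $\pm\mu^m\cdot g(\chi)=-\omega$, and put
$$b^m=d_e\pm g(\chi),\qquad\beta_m=\frac{\omega}{2\alpha V_e},\qquad\psi_m=\lambda_m+\beta_m(\Phi_e\pm\chi). \tag{8}$$

*Step 3.* Make the step (1) with
$$s^m=g(\psi_m),\qquad t_m=\frac{R_m}{\|s^m\|^2},\qquad R_m=\kappa\max\{\omega,4\theta_ef_m\}. \tag{9}$$
Write $v^m=t_ms^m$ and $U_m=\psi_m(\pi^m)$, and call $t_mU_m$ the *work* of the iteration. Add $t_m\psi_m$ to every $\Phi_j$ and the work to every $W_j$. Delete from the list of level $e$ all $\chi$ with $\|g(\chi)\|\le\frac12\|v^m\|$, and insert $t_m\psi_m$.

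*Step 4.* Call level $j$ *due* if $W_j\ge(1+\zeta)V_j$, or if it is long and $\|d_j\|^2<\alpha W_j$. If some level is due, take the first such $j$. Remove all later levels, empty the list of $j$ and set $V_j=W_j$. Declare $j$ short if $\|d_j\|^2<\alpha W_j$, and long otherwise.

*Step 5.* If there are $2r+1$ levels, or a list has $r+1$ members, remove all levels. This completes a *cycle*.

Thus $d_j$ is the displacement from the point where level $j$ was opened, and $F_j$ is the gap at that point. Since $\chi$ is one of the summands of $\Phi_e$, both $\Phi_e\pm\chi$ are cuts. The modified direction is $s^m=\mu^m+\beta_mb^m$, where $b^m$ is a sum of recent steps with one step doubled or omitted.

A newly opened level is due at once, so $V_e>0$ in (8). Only the last level can be short or have a nonempty list. Hence at most $3r$ cuts are stored between iterations.

**Lemma 2.** *At every iteration, $0<\|s^m\|\le\|\mu^m\|$, $U_m\ge f_m$, and*
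$$\alpha U_m\le R_m\le4\kappa\theta_eU_m\le\tfrac14U_m. \tag{10}$$

**Theorem 1.** *Inequality* (4) *holds at every iteration, and is strict when $\beta_m>0$.***Theorem 2.** *At every iteration, for all $\bar\pi\in P$,*
$$\|\bar\pi-\pi^{m+1}\|^2\le\|\bar\pi-\pi^m\|^2-t_mU_m<\|\bar\pi-\pi^m\|^2. \tag{11}$$

The next three lemmas and Theorem 3 concern iterations $0,\dots,N-1$, under the hypothesis
$$f_0,\dots,f_{N-1}\ge\varepsilon>0,\qquad\Lambda\ge\max\{1,\ln(LD/\varepsilon)\}. \tag{12}$$

**Lemma 3.** *At the current point $\pi$, every level satisfies*
$$\Phi_j(\pi)\ge(1-6\kappa\theta_j)F_j|\Phi_j|. \tag{13}$$
*At every iteration,*
$$U_m\ge(1-7\kappa\theta_e)F_e|\psi_m|,\qquad U_m\ge(1-2\theta_j)F_j|\psi_m|\quad(j<e). \tag{14}$$

**Lemma 4.** *There is an integer $N_0\le C_r'\Lambda^{9r}$, with $C_r'$ depending only on $r$, such that no cycle, complete or not, has more than $N_0$ iterations.*

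**Lemma 5.** *The total work $W$ of a complete cycle satisfies $4\kappa^2L_r^2\,W\ge\alpha\varepsilon^2$.*

**Theorem 3.** *Assume* (12). *There is an integer $B\le C_r\Lambda^{9r+1}$, with $C_r$ depending only on $r$, such that any $B$ consecutive iterations among the first $N$ include one with*
$$\frac{(\bar\pi-\pi^m)\cdot s^m}{\|s^m\|}\ \ge\ \frac{\varepsilon}{\sqrt B\,L_r}\qquad\text{for all }\bar\pi\in P. \tag{15}$$
*Moreover*
$$N\le B\big[1+(L_rD/\varepsilon)^2\big]. \tag{16}$$
*If $L_r=0$, then $N\le N_0<B$.*

**Corollary.** *Suppose that $f(\pi)\ge\sigma\operatorname{dist}(\pi,P)$ outside $P$, with $\sigma>0$, and that $\Lambda\ge\max\{1,\ln(2L/\sigma)\}$. Restart the policy whenever the gap falls below half its value at the preceding start. Then successive starts are at most $B[1+4(L_r/\sigma)^2]$ iterations apart.*

**Proofs.** The proofs of Lemmas 2–5, Theorems 1–3 and the Corollary are in the Appendix.

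Theorems 1 and 2 reproduce the guarantees of [6], and Theorem 3 measures the gain. The right side of (4) is only known to be at least $\varepsilon/L$, whereas (15) has $L_r$ in place of $L$. The Corollary makes the same replacement in the classical count of $O((L/\sigma)^2)$ iterations per halving of the distance [7, 14]. For $r=n$, the number of iterations is at most $C_n'\Lambda^{9n}$, whatever $K$ and the conditioning of the problem.

The two kinds of level play different parts. In a short level the steps have largely cancelled, so $\Phi_j$ proves that $P$ is far away. A gradient which is not nearly orthogonal to a listed step then permits a much longer step. In a long level, concavity prevents the displacements of later long levels from being appreciably acute to $d_j$. Near a subspace of dimension $r$ there is room for only $r$ nearly orthogonal directions, and for only $2r$ nearly non-acute ones. A cycle therefore cannot end until some stored direction has left that subspace.

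Several ingredients are known. The argument for Theorem 1 is that of [6]. Sums of linearizations are used in [5, 8], and the nesting of levels resembles the recursive cutting plane method of [4]. The bound $2r$ for non-acute vectors is classical [15]; we prove the approximate form that we need.

## 3. Comparison of policies

Three policies are compared on two examples, by exact calculation.

(a) $s^m=\mu^m$ and $t_m=f_m/\|s^m\|^2$.

(b) $s^m$ given by (3), with any choice of $\gamma_m$, and $t_m=f_m/\|s^m\|^2$.

(c) The policy of Section 2.

For the first example, let $0<\varepsilon\le\frac13$ and
$$w(\pi)=\min\{0,\ \varepsilon\pi_3-|\pi_1|,\ \varepsilon\pi_3-|\pi_2|\},\qquad\bar w=0,\qquad\pi^0=(2\varepsilon,\varepsilon,-1).$$
Then $L\le2$, $D\le2$ and $L_2\le\varepsilon$.

Suppose that $\pi_3=-z<0$, that one of $|\pi_1|,|\pi_2|$ equals $\varepsilon z$, and that the other equals $a\in(\varepsilon z,2\varepsilon z]$. This holds at $\pi^0$. A step of policy (a) replaces $z$ by
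$$z'=\frac{z-\varepsilon a}{1+\varepsilon^2}\in[(1-3\varepsilon^2)z,\ z),$$
and replaces $a$ by $\varepsilon z'$. The supposition thus persists, with the first two coordinates exchanged.

Successive gradients have inner product $\varepsilon^2>0$, so (b) coincides with (a). For $m\le1/(6\varepsilon^2)$ we have $z\ge\frac12$ and $f_m>\varepsilon$. Both policies therefore need more than $1/(6\varepsilon^2)$ iterations. By Theorem 3, policy (c) with $r=2$ and $\Lambda=\ln(4/\varepsilon)$ needs $O(\ln^{19}(1/\varepsilon))$.

The second example is the standard one of [13]. Let $\delta>0$ and
$$w(\pi)=\min\{\varepsilon,\delta\pi_1,\dots,\delta\pi_n\},\qquad\bar w=\varepsilon,\qquad\pi^0=0.$$
Here $L_r\le\delta$ and $D=\varepsilon\sqrt n/\delta$. If every step is a linear combination of the gradients already met, then $\pi^m$ has a zero coordinate for $m<n$, and so $f_m\ge\varepsilon$. Every such policy needs at least $n=(\delta D/\varepsilon)^2$ iterations, however much it stores. Hence, among these policies and for unrestricted dimension, (16) is best possible up to the factor $B$.

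## 4. Conclusions

The two guarantees of [6] are compatible with a large gain in the number of iterations. With $3r$ stored directions, the steepness of $w$ along any $r$-dimensional subspace affects the bound only through a logarithm.

The result requires an attainable target and the bound $\Lambda$. The constant $C_r$ is very large, and we do not claim that the exponent $9r+1$ is the best possible. When $r=n$, cutting plane methods which disregard (4) have better bounds. No numerical tests are reported, and practical use would call for less cautious parameters than (7).

## Appendix

A *period* of a level is a maximal sequence of consecutive iterations in which, at Step 3, that level is present, has not been reopened, and has the same value of $V_j$.

Note that $\|v^m\|^2=t_mR_m$. Suppose that level $j$ has been open for the steps $v_1,\dots,v_p$, and let $\pi$ be the current point. Summing the products $v_a\cdot(v_a+\dots+v_p)$ gives
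$$\Phi_j(\pi)=W_j-\tfrac12\|d_j\|^2-\tfrac12\sum_a\|v_a\|^2. \tag{17}$$
Since $f(\pi-d_j)=F_j$, Lemma 1 gives, for every cut $\psi$,
$$\psi(\pi)+g(\psi)\cdot d_j\le F_j|\psi|. \tag{18}$$
In particular, after Steps 1 and 2,
$$\mu^m\cdot d_j\le F_j-f_m\le2\theta_jf_m. \tag{19}$$

**Proof of Lemma 2.** We use induction on $m$, and prove at the same time that
$$v^m\cdot d_e\le\|v^m\|^2, \tag{20}$$
where $d_e$ is taken before the step. By Lemma 1, $U_m>0$ implies $s^m\ne0$. If $\beta_m=0$, all assertions follow from (7), (9) and (19).

Let $\beta_m>0$ and write $V=V_e$. At the start of the current period of level $e$ we had $\|d_e\|^2<\alpha V$. The work done since then is less than $\zeta V$, and $\zeta\le\alpha/256$. Apply (10) and (20) to the earlier iterations of the period. They show that, up to the present,
$$\|d_e\|^2\le(\alpha+3\zeta)V,$$
and that $\|g(\chi')\|^2\le\zeta V$ for every listed $\chi'$. Hence
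$$\|d_e\|^2,\ \|b^m\|^2,\ \|g(\chi')\|^2\ \le\ 2\alpha V. \tag{21}$$

The cut $\chi$ had a value in $(0,\zeta V)$ at the point where it was made. That point lies within $2\sqrt{2\alpha V}$ of $\pi^m$, so
$$|\chi(\pi^m)|\le\zeta V+2\sqrt{2\alpha\zeta}\,V\le\alpha V. \tag{22}$$
By (10), the sum in (17) is at most $W_e/4$. Thus $(\frac78-\alpha)V\le\Phi_e(\pi^m)\le(1+\zeta)V$, and
$$\Phi_e(\pi^m)\ge\tfrac12V,\qquad\tfrac12V\le(\Phi_e\pm\chi)(\pi^m)\le2V. \tag{23}$$
It follows that
$$f_m+\frac{\omega}{4\alpha}\le U_m\le f_m+\frac\omega\alpha\le\frac{2\omega}\alpha,$$
the last inequality because $\omega>4\theta_ef_m$. Since $R_m=\kappa\omega$ and $\alpha\le\theta_e$, this proves (10).

By (19), $\mu^m\cdot b^m\le2\theta_ef_m-\omega\le-\omega/2$. By (21), $\beta_m\|b^m\|^2\le\omega$. Therefore
$$\|s^m\|^2-\|\mu^m\|^2=\beta_m\big(2\mu^m\cdot b^m+\beta_m\|b^m\|^2\big)\le0.$$
Finally, (19) and (21) give $s^m\cdot d_e\le2\theta_ef_m+\omega\le R_m$, which is (20). ∎

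**Proof of Theorem 1.** If $\beta_m=0$, the two sides are equal. Otherwise Lemma 1 and (23) give $(\bar\pi-\pi^m)\cdot b^m>0$. Hence
$$(\bar\pi-\pi^m)\cdot s^m>(\bar\pi-\pi^m)\cdot\mu^m\ge f_m>0,$$
while $\|s^m\|\le\|\mu^m\|$. ∎

**Proof of Theorem 2.** By Lemma 1 and (10), the squared distance decreases by
$$2t_m(\bar\pi-\pi^m)\cdot s^m-t_mR_m\ge t_m(2U_m-R_m)\ge t_mU_m>0.\qquad∎$$

From now on (12) is assumed. By Theorem 2, the total work is at most $D^2$, and all the numbers $f_m$ and $F_j$ lie in $[\varepsilon,LD]$. By (9) and Lemma 2,
$$\theta\varepsilon/L\le\|v^m\|\le D,\qquad t_mU_m\ge\theta\varepsilon^2/L^2. \tag{24}$$
So, after the first step of a level, $\ln W_j$ increases in all by at most
$$2\Lambda+\ln(1/\theta)\le2\Lambda/\theta. \tag{25}$$

**Proof of Lemma 3.** We use induction on $m$. Assume that (13) holds at $\pi^m$, and that (14) holds at all earlier iterations.

We first prove (14). The cut $\lambda_m$ has value $f_m\ge(1-\theta_e)F_e$. If $\beta_m>0$, write $V=V_e$. Since $7\kappa\theta_e\le\frac12$, inequality (14) for the iteration which made $\chi$ gives
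$$F_e|\chi|\le2\zeta V\le\alpha V. \tag{26}$$
From (13), (22), (23) and (26),
$$(\Phi_e\pm\chi)(\pi^m)-(1-7\kappa\theta_e)F_e|\Phi_e\pm\chi|\ \ge\ \kappa\theta_e\Phi_e(\pi^m)-2\alpha V\ \ge\ 0.$$
Adding the two parts of $\psi_m$ gives the first inequality of (14).

A level $j<e$ passed the test of Step 1 when level $e$ was opened, so $F_e\ge(1-\theta_j)F_j$. As $7\kappa\theta_e\le\theta_j$, the second inequality follows.

To prove (13), fix a level $j$ and follow the ratio $\Phi_j(\pi)/(F_j|\Phi_j|)$. We drop the indices $j$ and $m$, except in $\theta_j$, and use primes for values after the step. Then
$$\Phi'(\pi')=\Phi(\pi)+tU-d\cdot v-\|v\|^2,\qquad|\Phi'|=|\Phi|+t|\psi|.$$

*Case 1: $j<e$ or $\beta=0$.* Here $U\ge(1-2\theta_j)F|\psi|$. By (18), $d\cdot v\le2\theta_jtF|\psi|$. By (10), $\|v\|^2\le4\kappa\theta_jtU$. Hence
$$\Phi'(\pi')-\Phi(\pi)\ge(1-5\kappa\theta_j)\,tF|\psi|.$$
The new ratio is thus at least the smaller of the old ratio and $1-5\kappa\theta_j$. The first step of a level falls under this case, and gives a ratio of at least $1-5\kappa\theta_j$.

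*Case 2: $j=e$ and $\beta>0$.* Now $\Phi'=(1+t\beta)\Phi+t\lambda\pm t\beta\chi$ and $\|v\|^2=2\kappa\alpha t\beta V$. By (20), (22) and (26),
$$\Phi'(\pi')\ge(1+t\beta)\Phi(\pi)+tf-(1+4\kappa)\alpha t\beta V,$$
$$F|\Phi'|\le(1+t\beta)F|\Phi|+tF+\alpha t\beta V.$$
Let $q>0$ be the smaller of the old ratio and $1-5\kappa\theta_j$. Then $f\ge qF$. Also $\beta V\le2U$ by (23). Therefore
$$\Phi'(\pi')-qF|\Phi'|\ge-5\kappa\alpha t\beta V\ge-10\kappa\alpha(W'-W).$$
By (18), (17) and (10), $F|\Phi'|\ge\Phi'(\pi')+\|d'\|^2\ge W'/2$. Since $(W'-W)/W'\le\ln(W'/W)$, the new ratio is at least $q-20\kappa\alpha\ln(W'/W)$.

Combine the two cases over all the steps of the level and use (25). The ratio is at least
$$1-5\kappa\theta_j-40\kappa\alpha\Lambda/\theta=1-5\kappa\theta_j-\kappa\theta\ge1-6\kappa\theta_j.\qquad∎$$

**Proof of Lemma 4.** First consider a period of a short level. Give a listed cut $\chi$ the class $\lfloor\log_2\|g(\chi)\|\rfloor$. By (24), there are at most
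$$I=2+(\Lambda+\ln(1/\theta))/\ln2$$
classes. Step 3 inserts one cut and deletes only cuts of strictly lower class. The sequence of classes, sorted in decreasing order, therefore increases lexicographically. At the start of an iteration it has at most $r$ terms. So the period has at most $(I+1)^r$ iterations.

Next we count the periods of a level between its opening and its removal. A level which is due with $W_j<(1+\zeta)V_j$ becomes short. When it is next due, $V_j$ is multiplied by at least $1+\zeta$. By (25), the number of periods is at most
$$3+\frac{4\Lambda}{\theta\ln(1+\zeta)}\le\frac{9\Lambda}{\theta\zeta}.$$

Now consider a period of a long level $j$, regarding a whole cycle as a period of a long level 0. Level $j+1$ is present at Step 3 of each of its iterations. Before the period ends, level $j+1$ can be removed only by failing its own test in Step 1. It is then reopened in the same iteration, with $F_{j+1}$ multiplied by less than $1-\theta$. Since $\varepsilon\le F_{j+1}\le LD$, it is opened at most $1+\Lambda/\theta\le2\Lambda/\theta$ times. The period is thus covered by at most
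$$H=\frac{18\Lambda^2}{\theta^2\zeta}$$
periods of level $j+1$.

Finally, a period of a long level $2r$ has only one iteration. Indeed, level $2r+1$ is opened in that iteration, and then either an earlier level is due or Step 5 completes the cycle.

By downward induction on $j$, a cycle has at most $N_0=\lfloor H^{2r}(I+1)^r\rfloor$ iterations. By (7), $H=O(\Lambda^4)$ and $I=O(\Lambda)$, with constants depending only on $r$. ∎

**Proof of Lemma 5.** Let $S$ attain the minimum in (5). We begin with a geometric fact.

*Among $h=2r+1$ unit vectors $u_i$ with $u_i\cdot u_j\le4/\kappa$ for $i\ne j$, one is at distance more than $1/\kappa$ from $S$.*

To prove it, put $x_{ij}=u_i\cdot u_j$. The product $(1+x_{ij})(x_{ij}-4/\kappa)$ is at most $0$ for $i\ne j$, and at most $2$ for $i=j$. Since $\sum x_{ij}\ge0$, summation gives
$$\sum x_{ij}^2\le2h+4h^2/\kappa.$$
The left side is the squared Frobenius norm of $\sum u_iu_i^{\mathsf T}$. Suppose that all the distances are at most $1/\kappa$. The compression of this matrix to $S$ then has trace at least $h(1-\kappa^{-2})$, so the left side is at least $h^2(1-2\kappa^{-2})/r$. Using $h\le3r$, we obtain
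$$\frac1r\le\frac6{\kappa^2}+\frac{12r}\kappa,$$
which is false for $\kappa=16r^2$.

We apply this fact to the two ways in which a cycle can be completed.

*A list has $r+1$ members.* Let $\chi'$ be retained when $t_m\psi_m$ is inserted. By (8) and (21), $|s^m\cdot g(\chi')|\le2\omega\le2R_m/\kappa$; this also holds when $\beta_m=0$. Since $\|g(\chi')\|>\frac12\|v^m\|$,
$$|v^m\cdot g(\chi')|\le\frac2\kappa\|v^m\|^2\le\frac4\kappa\|v^m\|\,\|g(\chi')\|.$$
The fact applies to the normalized listed directions together with their negatives.

*There are $2r+1$ levels.* The first $2r$ levels are long and were not due. The last consists of a single step. Using (10) for that one, all levels satisfy $\|d_j\|^2\ge\alpha W_j$.

If $i<j$, level $j$ was opened during the current period of level $i$, so $W_j<\zeta W_i$. By (13), $\Phi_j(\pi)\ge0$. Hence (18) and (14) give
$$d_i\cdot d_j\le F_i|\Phi_j|\le2W_j\le2\sqrt{\zeta W_iW_j}\le\frac2\kappa\|d_i\|\,\|d_j\|.$$
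The fact applies to the normalized vectors $d_j$.

In either case we obtain a cut $\Psi$ with $\operatorname{dist}(g(\Psi),S)\ge\|g(\Psi)\|/\kappa$. It is the sum of the cuts $t_m\psi_m$ over certain iterations of the cycle. Let $W'>0$ be their work. Then $\|g(\Psi)\|^2\ge\alpha W'$; for a listed cut this is (10). By (14), $\varepsilon|\Psi|\le2W'$. Consequently
$$\sqrt{\alpha W'}\le\|g(\Psi)\|\le\kappa\operatorname{dist}(g(\Psi),S)\le\kappa L_r|\Psi|\le2\kappa L_rW'/\varepsilon.$$
Since $W'\le W$, the lemma follows. ∎

**Proof of Theorem 3.** Put $B=\lceil4\kappa^2N_0/\alpha\rceil$. Then $2N_0\le B\le C_r\Lambda^{9r+1}$.

If $L_r=0$, Lemma 5 shows that no cycle is completed, so $N\le N_0$.

Let $L_r>0$. By Lemma 4, any $B$ consecutive iterations contain a complete cycle. By Lemmas 4 and 5, one of its iterations has work at least $\varepsilon^2/(BL_r^2)$. By (10),
$$t_mU_m=\frac{R_mU_m}{\|s^m\|^2}\le\frac{U_m^2}{\|s^m\|^2}.$$
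Since $(\bar\pi-\pi^m)\cdot s^m\ge U_m$, this gives (15).

The total work is at most $D^2$. By Lemma 5, there are therefore at most $4\kappa^2L_r^2D^2/(\alpha\varepsilon^2)$ complete cycles, followed by at most one incomplete cycle. Lemma 4 now gives (16). ∎

**Proof of the Corollary.** If the gap at a start is $\varphi>0$, the distance to $P$ is at most $\varphi/\sigma$. Apply Theorem 3 from that point with $\varepsilon=\varphi/2$, for which $D/\varepsilon\le2/\sigma$. ∎
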